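# Money Pumps for PolyStepOR: Learning to Decide Badly from Unbiased Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStepOR trains a predictor by weighting the realized costs of polytope probes with a softmax. Its stationarity bound contains a residual that does not decay with training. We determine how far the sampling part of this residual can be reduced, and whether other weights can remove the residual. We keep the regime of that bound: fixed weights, shared i.i.d. minibatches, smoothly randomized radii, and steps of order $T^{-1/2}$ as $T\to\infty$.

For one block of dimension $q\ge2$, costs in $[0,W]$, batch size $B$, temperature $\varepsilon$ and mean probe radius $\bar\rho$, the sampling term is at most of order $(\sqrt q/\bar\rho)\min\{W^2/(B\varepsilon),\varepsilon\}$. For orthoplex probes at one narrowly randomized radius, this order is attained by a linear decision problem with four training instances. There the method leaves a global optimum, climbs a ramp, and settles at nearly the largest possible cost.

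We then consider all symmetric, locally bounded weightings that prefer cheaper probes and ignore reference costs. For every nonlinear one and every batch size, some problem drives the method from nearly the best to nearly the worst decision. Within this class, a residual-free guarantee for one block holds exactly for linear weights.

## 1 Introduction

A planner who chooses routes or purchases from a forecast pays for the resulting decision. Decision-focused learning therefore trains the forecast on decision cost (Elmachtoub and Grigas, 2022; Mandi et al., 2024). With finitely many decisions, that cost is piecewise constant in the model parameters. PolyStepOR (Nguyen, Gust and Le, 2026) handles this by evaluating nearby predictors on a shared minibatch and moving along a softmax average of their directions. The softmax ignores a common shift of the costs, so optimal reference decisions are never needed.

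The convergence guarantee of Nguyen et al. has two parts: a term of order $T^{-1/2}$ and a persistent residual. They leave open whether gradients as large as the residual occur. They also show that sampling can strengthen or weaken a preference in one step, which leaves open how much such errors can cost over a run.

We show that they can cost almost the whole range of the loss. Economists call a sequence of individually preferred trades that leaves an agent worse off a *money pump*. We construct such pumps with affine predictors, exact solvers and unbiased batches, for the step sizes of the guarantee and long horizons. We prove three results.

1. **A smaller residual.** For one block with smoothly randomized radii, we reduce the dimension factor of the sampling term from $q$ to $\sqrt q$ (Proposition 1).
2. **A matching example.** For orthoplex probes at one fixed or narrowly randomized radius, four instances attain the new term jointly in dimension, batch size, temperature, cost range and radius. The run ends with almost maximal loss (Theorem 2).
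3. **A classification of weights.** Among symmetric, locally bounded, reference-invariant rules that prefer cheaper probes, every nonlinear rule can be pumped at every batch size, given a large enough cost range (Theorem 3). For softmax, rank, greedy and standardized weights, every cost range suffices.

## 2 Related work

**Polytope probes.** Le (2026) introduced PolyStep and derived its smoothing identity and a stationarity bound with a bias floor. That work notes that the softmax mean is not a gradient in general, and proves that exact-cost steps never increase a monotone ridge loss. Nguyen et al. (2026) add reference-cost invariance, minibatch error bounds and momentum. We use their descent theorems and their change of variables for momentum.

**Nonlinear stochastic updates.** The closest negative results concern gradients. Karimireddy et al. (2019) give a linear function on which stochastic sign descent ascends in expectation. Koloskova et al. (2023) determine the exact order of the stationarity floor of clipped stochastic gradient descent. These two constructions treat one nonlinearity each and use skewed noise. Our four-instance example uses symmetric noise, and our classification treats a whole class of rules. Rank and standardized weights are common in evolution strategies (Wierstra et al., 2014; Salimans et al., 2017). Kaya and Hashemi (2026) distinguish the effect of standardization on one update from its effect on the mean update.

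**Intransitive choice.** The money-pump argument appears in Davidson et al. (1955). McKelvey (1976) shows that majority votes can lead anywhere in a policy space. Bikhchandani and Segal (2011) show that transitive regret-based preferences reduce to expected utility, and Theorem 3 is similar in spirit. Repeating an asymmetric pattern to produce transport is the ratchet idea from physics (Reimann, 2002). Our passage from mean directions to trajectories follows the usual stochastic approximation method (Benaïm, 1999).

## 3 Problem setup

A *problem* consists of a finite feasible set $\mathcal F$, an affine predictor $\hat{\mathbf c}(y)$, and true cost vectors $\mathbf c_1,\dots,\mathbf c_N$. An exact solver with fixed tie-breaking returns a minimizer $S(y)$ of $\hat{\mathbf c}(y)^\top\xi$ over $\xi\in\mathcal F$. The instance losses and the training loss are
$$\ell_i(y)=\mathbf c_i^\top S(y),\qquad L(y)=\frac1N\sum_i\ell_i(y).$$
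The problem has *range* $W$ if all true decision costs lie in $[0,W]$.

We use one block of search coordinates, $y=(x,y_\perp)\in\mathbb R\times\mathbb R^{q-1}$, with $q\ge2$. The examples extend to any number of blocks: if the losses depend only on the first block, the others never move. The symbol $\lesssim$ hides an absolute constant.

## 4 Method

### 4.1 Probes and weights

**Probes.** Let $p_1,\dots,p_V$ be the unit vertices of a centered regular simplex or of the orthoplex. Fix radii $0<\rho_1<\dots<\rho_K=\rho$. Each iteration independently draws a Haar rotation $R$, a multiplier $\zeta$, and a batch $\mathcal B$ of $B$ uniform indices with replacement. With $u_v=Rp_v$, the cost row and direction are
$$C_v=\frac1{BK}\sum_{i\in\mathcal B}\sum_{k=1}^K\ell_i(y+\zeta\rho_ku_v),\qquad D=\sum_vw_v(C)\,u_v.$$
We write $m(y)=\mathbb E D$ for the mean direction and $m_1$ for its first coordinate.

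The *jitter* $\zeta$ has compact support in $(0,1]$, and this support contains $1$. Fixed radii correspond to $\zeta\equiv1$. The jitter is *smooth* if it has a $C^\infty$ density symmetric about its mean. Up to scaling, this is the radius randomization of Nguyen et al. Let $\bar\rho=K^{-1}\sum_k\mathbb E[\zeta\rho_k]$.

**Weights.** PolyStepOR uses $w(C)=\operatorname{softmax}(-C/\varepsilon)$. We call a rule $w:\mathbb R^V\to\mathbb R^V$ *admissible* if it has three properties.

- **(A1)** It commutes with permutations and is bounded on bounded sets.
- **(A2)** It is reference-invariant: $w(C+\beta\mathbf 1)=w(C)$ for all $\beta\in\mathbb R$.
- **(A3)** If $C$ takes exactly two values, the cheaper entries receive strictly larger weights.

The rule is *linear* on a set if, for some $\lambda$, the identity $\sum_vw_v(C)p_v=-\lambda\sum_vC_vp_v$ holds on that set.

Softmax is admissible. So are strictly decreasing rank weights with ties averaged, greedy weights with ties split, negative $z$-scores, and softmax of a row that is shifted by its minimum and divided by its mean. Constant rows receive equal weights throughout. None of these rules is linear on any cube $[-\alpha,\alpha]^V$, as the rows $(z,0,\dots,0)$ with $z>0$ show.

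**Update.** A *run* starts with $\nu_0=0$ and performs $T$ steps of
$$\nu_{t+1}=\mu_t\nu_t+sD_t,\qquad y_{t+1}=y_t+\eta\nu_{t+1},\qquad s=s_0/\sqrt T.$$
The constants $s_0,\eta>0$ and $\bar\mu<1$ are arbitrary, and $\mu_t\in[0,\bar\mu]$ is any deterministic schedule. The run *settles in* a set $\mathcal E$ if, for some $t_0$ independent of $T$,
$$\Pr\bigl(y_t\in\mathcal E\text{ for all }t_0\sqrt T\le t\le T\bigr)\to1\qquad\text{as }T\to\infty.$$

### 4.2 The existing guarantee

Let $F(y)$ average $L$ over a ball around $y$ whose radius follows the size-biased law of the probe radius. The spherical identity (Flaxman et al., 2005; Nguyen et al., 2026) gives
$$\nabla F(y)=\frac q{\bar\rho}\,\mathbb E\,\frac1V\sum_vC_vu_v.\tag{1}$$
With smooth jitter and bounded losses, $\nabla F$ is Lipschitz. Put $\gamma=\bar\rho/(q\varepsilon)$. Theorems 6 and 8 of Nguyen et al. then show that a uniform bound $\|m+\gamma\nabla F\|\le b$ implies
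$$\mathbb E\|\nabla F(y_\tau)\|^2\le O(T^{-1/2})+(b/\gamma)^2.\tag{2}$$
Here $\tau$ is their independent output index, which gives each iterate probability $O(1/T)$. We call $b/\gamma$ the residual. If a run settles where $\|\nabla F\|\ge g$, every valid residual is at least $g$.

## 5 When do probes lead uphill?

We first bound the residual and show that its sampling term is attained. We then ask which weights avoid it. Appendix A contains the proofs.

For a random variable $X$, let $\|X\|_\psi=\inf\{\sigma>0:\mathbb Ee^{|X|/\sigma}\le2\}$. Let $C^\star$ be the row computed from the full loss $L$, and let $\bar C^\star$ be its mean. Define
$$\omega=\sup_{y,v}\|C_v^\star-\bar C^\star\|_\psi,\qquad \mathcal R=\frac{\sqrt q}{\bar\rho}\min\Bigl\{\frac{W^2}{B\varepsilon},\,\varepsilon\Bigr\}.$$
The quantity $\omega$ involves no batch noise. It is at most twice the largest oscillation of $L$ on a probe ball.

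**Proposition 1 (Sampling residual).** *For softmax weights, smooth jitter and any measurable instance losses in $[0,W]$, every run satisfies*
$$\limsup_{T\to\infty}\bigl(\mathbb E\|\nabla F(y_\tau)\|^2\bigr)^{1/2}\lesssim\frac{\sqrt q\,\omega^2}{\bar\rho\,\varepsilon}+\mathcal R.\tag{3}$$

Nguyen et al. account for sampling either through the spread of the batch row or through a concentration bound. Both routes carry the factor $q$ in place of $\sqrt q$. The next result shows that no further gain in the sampling term is possible.

**Theorem 2 (Ascent at the sharp slope).** *There is an absolute constant $c_*>0$ with the following property. Use softmax weights, orthoplex probes and $K=1$. For any $q\ge2$, $B\ge1$, $\varepsilon,\rho,W>0$ and $\delta\in(0,\frac12)$, put*
$$g=c_*\delta^2\,\frac{\sqrt q}{\rho}\min\Bigl\{\frac{W^2}{B\varepsilon},\,\varepsilon\Bigr\}.$$
*There is a problem of range $W$ with four instances such that, for a fixed radius and for every jitter supported sufficiently near $1$:*

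1. *The origin minimizes $L$, and $L(0)\le\delta W$. Everywhere, $L$ is within $g\rho/q$ of a ramp that is constant, then rises in $x$ with slope $g$, then is constant. In particular, $\omega\lesssim g\rho/\sqrt q$.*
2. *Every run from the origin settles in a set on which $L\ge(1-\delta)W$ and $\|\nabla F\|\ge g/2$.*

In this example the first term of (3) is $\lesssim\delta^2g$. Whatever constant multiplies that term, a small enough $\delta$ makes it less than $g/4$. The second term must therefore have order at least $\mathcal R$.

The four instances add waves $\pm\cos$ and $\pm\sin$ to the ramp, and the wave fronts are hemispheres of radius $\rho$. From a point on the $x$-axis, all downhill probes lie on one front and share the same sampling error. The uphill probes cross many fronts, so their errors scatter. Exponential weights reward this scatter enough to outweigh the slope. The effect repeats all along the axis, and a low wall keeps the iterate near it.

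It is natural to try ranks, clipping or normalization in place of the softmax. No admissible nonlinear replacement removes the residual.

**Theorem 3 (Only linear weights remove the residual).** *Fix either frame, any radii and jitter, a batch size $B\ge1$, and an admissible rule $w$.*

1. *Suppose $w$ is not linear on $[-\alpha,\alpha]^V$. For every $\delta\in(0,\frac12)$ and $W\ge6BK\alpha/\delta$, there are a problem of range $W$ and a number $g>0$ with the following property. Every instance has $\ell_i(0)\le\delta W$, and every run from the origin settles in a set on which*
$$\min_i\ell_i\ge(1-\delta)W\qquad\text{and}\qquad\|\nabla F\|\ge g.$$
2. *With smooth jitter, $\mathbb E\|\nabla F(y_\tau)\|^2\to0$ on every problem if and only if $w$ is linear on $\mathbb R^V$. In that case the rate is $O(T^{-1/2})$.*

The theorem needs no continuity of $w$. Reference invariance, the property that lets PolyStepOR discard optimal decisions, drives the proof. It forces a nonlinear rule to couple at least two probes. Small cost bumps at those probe positions give a net push to an iterate passing between them, and repeated bumps carry it up a staircase.

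Both constructions operate inside a thin tube. For softmax, the failure also occurs from a whole half-space of starting points.

**Proposition 4 (A monotone one-coordinate pump).** *Use softmax weights with either frame and any radii and jitter. For all $B\ge1$, $\varepsilon,W>0$ and $\delta\in(0,\frac12)$, there is a problem of range $W$ whose losses depend only on $x$, with $L$ nondecreasing and $L(0)\le\delta W$. Every run started in $\{x\ge0\}$ settles in $\{L\ge(1-\delta)W\}$.*

On this problem, the ridge theorem of Le (2026) shows that a full-batch step without momentum never increases $L$. The ascent is therefore caused by sampling.

## 6 Discussion and conclusion

Larger batches and, once $\varepsilon\ge W/\sqrt B$, higher temperatures reduce the sampling residual. At no fixed setting do they reduce the total loss that can be accumulated in the worst case. Among admissible rules, only linear weights give a residual-free guarantee on every problem. Linear weights retain a transport interpretation when the cost range is known. Replacing the entropy in a transport row by $\frac12V\varepsilon\|w\|^2$, with $\varepsilon\ge W$, gives $w_v=1/V-(C_v-\bar C)/(V\varepsilon)$.

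The examples are worst cases. They depend on the optimizer's settings, use many decisions, and concern long runs with small steps. They do not contradict the experiments of Nguyen et al. We do not treat annealing, growing batches or weights with memory, and we do not claim that the first term of (3) is sharp. With several interacting blocks, the block discrepancy in their bound remains even for linear weights.

**AI use statement.** This paper, including its proofs, was written by an AI system. It contains no experiments.

## A Full analysis and proofs

We rescale the search coordinates so that $\rho=1$. Both frames have a reflection symmetry, so the law of the unordered rotated frame is invariant under all orthogonal maps.

### A.1 Step functions as decision losses

A *step function* is constant on each open cell of a finite hyperplane arrangement.

**Lemma 5 (Realization).** *Any finitely many step functions with values in $[0,W]$ agree, off finitely many hyperplanes, with the instance losses of a problem of range $W$. On those hyperplanes, the losses take their values from one adjacent cell. For every problem and admissible rule, $D$ is bounded, and $m$ and $\nabla F$ are uniformly continuous.*

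*Proof.* Let affine functions $h_k$ define a common arrangement. Assign to each cell one decision, represented by a standard basis vector. If the cell has signs $\sigma_k$, give this decision the predicted cost $-\sum_k\sigma_kh_k(y)$. Its true cost in instance $i$ is the value of the $i$th function on the cell. The predicted cost is at least $-\sum_k|h_k(y)|$, with equality exactly when $y$ lies in the closure of the cell. This proves the first two claims.

Conversely, the losses of any problem are step functions with finitely many values, so $D$ is bounded. Use the same random draws at two points at distance at most $\beta$. The two rows agree unless a probe lies within $\beta$ of a hyperplane. Since $q\ge2$ and the radii are bounded below, this has probability tending to zero with $\beta$, uniformly in the points. Hence $m$ and the right side of (1) are uniformly continuous. Identity (1) holds for the weak gradient of $F$, so it holds everywhere, also for fixed radii. ∎

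### A.2 From mean directions to trajectories

For $\Lambda>0$, let $\mathcal H=\{te_1:t\le\Lambda\}$. The displacement of $y$ from its nearest point in $\mathcal H$ is $n(y)=((x-\Lambda)_+,y_\perp)$. Define the compact tube
$$\mathcal T_r=\{y:x\ge-1,\ \|n(y)\|\le r\}.$$

**Lemma 6 (Transport along a tube).** *Fix a problem, an admissible rule, $r>0$ and $0<\Lambda'<\Lambda$. Suppose that*

- **(C1)** *$n(y)^\top m(y)<0$ on $\mathcal T_r\cap\{\|n\|=r\}$;*
- **(C2)** *$m_1(y)>0$ on $\mathcal T_r\cap\{x\le\Lambda'\}$.*

*Then every run from the origin settles in $\mathcal E=\mathcal T_r\cap\{x\ge\Lambda'\}$.*

*Proof.* Following Nguyen et al., set $c_T=0$, $c_t=\mu_t(1+c_{t+1})$, $h_t=\eta s(1+c_{t+1})$ and $\tilde y_t=y_t+\eta c_t\nu_t$. Substitution and geometric sums give
$$\tilde y_{t+1}=\tilde y_t+h_tD_t,\qquad \eta s\le h_t\le\frac{\eta s}{1-\bar\mu},\qquad\|\tilde y_t-y_t\|=O(s).$$
Split time into windows of $\lceil s^{-1/2}\rceil$ steps. Within a window, the iterate moves by $O(\sqrt s)$. By Azuma's inequality, the sum of $h_t(D_t-m(y_t))$ over a window exceeds $s^{5/8}$ in norm with probability at most $2q\exp(-cs^{-1/4})$, for some $c>0$. There are at most $T=s_0^2/s^2$ windows. By uniform continuity of $m$, with probability tending to one the window endpoints satisfy
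$$Y_{j+1}=Y_j+H_j\bigl(m(Y_j)+o(1)\bigr),\qquad H_j=\Theta(\sqrt s),\tag{4}$$
uniformly in $j$.

By compactness there are $c'>0$ and $\beta\in(0,r/2)$ such that, within $\mathcal T_r$,

- $n^\top m\le-c'$ wherever $\|n\|\ge r-2\beta$;
- $m_1\ge c'$ wherever $x\le\Lambda'+2\beta$.

Take $s$ so small that each window moves the iterate by less than $\beta$. We show by induction that $\|n(Y_j)\|\le r-\beta$ and that $Y_j$ has $x\ge0$.

The function $\|n\|^2/2$ has the 1-Lipschitz gradient $n$. For small $s$, (4) therefore decreases $\|n\|$ whenever $\|n(Y_j)\|\ge r-2\beta$. Otherwise $\|n\|$ stays below $r-\beta$. Similarly, $x$ increases by at least $c'H_j/2$ whenever $x\le\Lambda'+2\beta$, and otherwise it stays above $\Lambda'+\beta$. This completes the induction.

It follows that $x$ exceeds $\Lambda'+\beta$ at all endpoints after $O(s^{-1/2})$ windows, that is, after $O(\sqrt T)$ steps. Every later iterate is within $\beta$ of such an endpoint, and so lies in $\mathcal E$. ∎

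### A.3 The softmax to second order

For a unit vector $e$ we have $\mathbb E(e^\top u_v)^2=1/q$. Cauchy–Schwarz gives, for every scalar random variable $X$,
$$\|\mathbb E[Xu_v]\|\le\|X\|_{L^2}/\sqrt q.\tag{5}$$
We also use standard facts about the norm $\|\cdot\|_\psi$ (Vershynin, 2018, Chapters 2 and 3):

- $\|X\|_{L^4}\lesssim\|X\|_\psi$;
- $\|e^\top u_v\|_\psi\lesssim q^{-1/2}$;
- an average of $B$ independent centered variables bounded by $A$ has $\psi$-norm $\lesssim A/\sqrt B$.

**Lemma 7 (Expansion of the mean direction).** *Let $z\in\mathbb R^V$ be random and possibly dependent on the frame. Suppose $\sum_vz_v=0$ and $\|z_v\|_\psi\le\sigma\le1/8$ for all $v$. Then $D=\sum_v\operatorname{softmax}(z)_vu_v$ satisfies*
$$\Bigl\|\mathbb E D-\mathbb E\frac1V\sum_v\bigl(z_v+\tfrac12z_v^2\bigr)u_v\Bigr\|\lesssim\frac{\sigma^3}{\sqrt q}.$$

*Proof.* Put $Z=V^{-1}\sum_ve^{z_v}$, which is at least $1$ by Jensen's inequality. Since the frame is centered, $D=V^{-1}\sum_vZ^{-1}(e^{z_v}-1)u_v$. Also
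$$0\le1-Z^{-1}\le Z-1\le\frac1V\sum_lz_l^2e^{|z_l|}.$$
Therefore
$$\Bigl|\frac{e^{z_v}-1}{Z}-z_v-\frac{z_v^2}2\Bigr|\le|z_v|^3e^{|z_v|}+|z_v|e^{|z_v|}\cdot\frac1V\sum_lz_l^2e^{|z_l|}.$$
Because $4\le1/(2\sigma)$, we have $|z_v|^{4k}e^{4|z_v|}\lesssim\sigma^{4k}e^{|z_v|/\sigma}$ for $k=1,2,3$. Thus $|z_v|^ke^{|z_v|}$ has $L^4$ norm $\lesssim\sigma^k$. By Hölder's inequality, the displayed error has $L^2$ norm $\lesssim\sigma^3$. Apply (5). ∎

*Proof of Proposition 1.* Let $z_v=-(C_v-\bar C)/\varepsilon$, where $\bar C$ is the row mean. Given the frame and radii, the sampling part of $C_v-\bar C$ averages $B$ independent centered variables bounded by $2W$. Hence, for an absolute $\kappa_0\ge1$,
$$\|z_v\|_\psi\le\sigma:=\frac{\omega+\kappa_0W/\sqrt B}{\varepsilon}.$$

Suppose $\sigma\le1/8$. By (1), the linear term in Lemma 7 is $-\gamma\nabla F$. By (5), the quadratic term has norm $\lesssim\sigma^2/\sqrt q$. Thus (2) holds with
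$$\frac b\gamma\lesssim\frac{\sqrt q}{\bar\rho}\cdot\frac{\omega^2+W^2/B}{\varepsilon}.$$
In this case $W^2/(B\varepsilon)\le\varepsilon$, so (3) follows.

Suppose $\sigma>1/8$. Equations (1) and (5), applied to the centered exact row, give $\|\nabla F\|\lesssim\sqrt q\,\omega/\bar\rho$ everywhere. If $\omega\ge\varepsilon/16$, then $\omega\lesssim\omega^2/\varepsilon$. Otherwise $\kappa_0W/\sqrt B>\varepsilon/16$, and so $\omega\le\varepsilon\lesssim\min\{W^2/(B\varepsilon),\varepsilon\}$. Either case gives (3). ∎

### A.4 Hemispherical waves

*Proof of Theorem 2.* We verify (C1) and (C2) for piecewise continuous losses with $\zeta\equiv1$, and then discretize.

**The losses.** Let $c_0\le1/10$ be a small absolute constant, and put $c_*=c_0^2/100$. Set
$$A=c_0\delta\min\{W,\varepsilon\sqrt B\},\qquad\sigma=\frac A{\varepsilon\sqrt B},\qquad\Delta=\frac{512}{\sqrt q},\qquad\kappa=\min\Bigl\{A,\frac g{8q}\Bigr\}.$$
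Then $\sigma\le c_0$, $g=\sqrt q\,\varepsilon\sigma^2/100$ and $g\Delta\le A\le\delta W/10$. Define $\Lambda$ by $2A+\kappa+g(\Lambda+\Delta)=W$. This gives $g\Lambda\ge W-4A\ge16A$, so $\Lambda\ge16\Delta$. Put
$$\operatorname{ramp}(x)=g\min\{(x-\Delta)_+,\Lambda+\Delta\},\qquad\theta(y)=x+\sqrt{(1-\|y_\perp\|^2)_+}.$$
For $j=0,1,2,3$ and a frequency $\Omega$ chosen below, let
$$\ell_j(y)=A+\operatorname{ramp}(x)+\kappa\mathbf 1\{\|y_\perp\|>1\}+A\cos\Bigl(\Omega\min\{\theta(y),\Lambda\}+\frac{j\pi}2\Bigr).$$
These losses lie in $[0,W]$, and the cosines cancel in $L$. We call the region $\|y_\perp\|>1$ the wall. The losses are continuous off its boundary, which probes avoid almost surely. Hence $m$ is continuous.

**Drift along the axis.** Let $y=xe_1$ with $x\le\Lambda-\Delta$, and write $a_v=e_1^\top u_v$. No probe enters the wall, and
$$\theta(y+u_v)=x+a_v+|a_v|=x+2(a_v)_+.\tag{6}$$
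Split $z_v=-(C_v-\bar C)/\varepsilon$ into its ramp part $z_v^\circ$ and its wave part $z_v'$. The ramp is $g$-Lipschitz, so
$$\|z_v^\circ\|_\psi\lesssim\frac g{\varepsilon\sqrt q}\le\sigma^2,\qquad\mathbb E\frac1V\sum_vz_v^\circ a_v\ge-\frac g{q\varepsilon}=-\frac{\sigma^2}{100\sqrt q}.$$
The wave part satisfies $\|z_v'\|_\psi\lesssim\sigma$ and $\mathbb E[z_v'\mid R]=0$. Define
$$\phi_v=\exp\bigl(\mathrm i\Omega\min\{2(a_v)_+,\Lambda-x\}\bigr),\qquad\phi_\circ=\frac1V\sum_v\phi_v.$$
For any complex $\phi$, the mean of $(\operatorname{Re}(\mathrm i^j\phi))^2$ over the four values of $j$ is $|\phi|^2/2$. Hence $\mathbb E[(z_v')^2\mid R]=\frac12\sigma^2|\phi_v-\phi_\circ|^2$.

For small $c_0$, Lemma 7 applies. In its quadratic term, the cross terms have mean zero, and $(z_v^\circ)^2$ contributes $\lesssim\sigma^4/\sqrt q$ by (5). With an absolute constant in the error term, we obtain
$$m_1(y)\ge\frac{\sigma^2}4Q-\frac{\sigma^2}{100\sqrt q}-O\Bigl(\frac{\sigma^3}{\sqrt q}\Bigr),\qquad Q=\mathbb E\frac1V\sum_va_v|\phi_v-\phi_\circ|^2.\tag{7}$$

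Let $Q_\infty$ denote $Q$ with the cap $\Lambda-x$ removed. Label the frame so that $u_l=Re_l$ for $l\le q$. Then $(a_1,\dots,a_q)$ is uniform on the sphere. In pair $l$, one vertex has $\phi=1$ and the other has $\phi=e^{2\mathrm i\Omega|a_l|}$. Expanding the square and using $\sum_va_v=0$ gives
$$Q_\infty=\frac1{2q}\,\mathbb E\operatorname{Re}\Biggl[\Bigl(1+\frac1q\sum_{k\le q}e^{-2\mathrm i\Omega|a_k|}\Bigr)\sum_{l\le q}|a_l|\bigl(1-e^{2\mathrm i\Omega|a_l|}\bigr)\Biggr].$$
The variables $|a_l|$ and $|a_l|-|a_k|$, for $k\ne l$, have densities. By the Riemann–Lebesgue lemma, the oscillating terms vanish as $\Omega\to\infty$, and
$$Q_\infty\to\frac{q-1}{2q}\,\mathbb E|a_1|\ge\frac1{4\sqrt{3q}}.$$
The last step uses Hölder's inequality with $\mathbb Ea_1^2=1/q$ and $\mathbb Ea_1^4\le3/q^2$. Fix $\Omega$ so that $Q_\infty\ge1/(8\sqrt q)$.

The cap changes $\phi_v$ only if $2a_v>\Delta$, which has probability at most $4/512^2$. It therefore changes each of $\phi_v$ and $\phi_\circ$ by at most $4/512$ in $L^2$, and changes $|\phi_v-\phi_\circ|^2$ by at most $32/512$ in $L^2$. By (5), $Q\ge1/(16\sqrt q)$. Now (7) gives
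$$m_1(xe_1)\ge\frac{\sigma^2}{\sqrt q}\Bigl(\frac1{64}-\frac1{100}-O(c_0)\Bigr)>0\qquad(x\le\Lambda-\Delta),\tag{8}$$
provided $c_0$ is small enough.

At $y=\Lambda e_1$, (6) shows that the wave is the same at all probes. The ramp makes the forward vertex of each pair strictly more expensive, so
$$m_1(\Lambda e_1)<0.\tag{9}$$

**Drift toward the axis.** Let $y=xe_1+\varrho e$, where $e\perp e_1$ is a unit vector and $\varrho>0$ is small. Write $b_v=e^\top u_v$. Constants in this step may depend on the fixed parameters, but not on $x$, $e$ or $\varrho$.

Probe $v$ enters the wall exactly when $a_v^2<2\varrho b_v+\varrho^2$. Its phase is
$$x+a_v+\sqrt{(a_v^2-2\varrho b_v-\varrho^2)_+}.$$
This differs from (6) by at most
$$\min\bigl\{\sqrt{3\varrho},\,3\varrho/|a_v|\bigr\}\le(3\varrho)^{3/4}|a_v|^{-1/2}.$$
The density of $a_v$ is bounded near zero, so the expected difference is $O(\varrho^{3/4})$.

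Let $c(a)$ be the batch cost of a probe from $xe_1$ whose direction has first coordinate $a$. This function is Lipschitz, uniformly in $x$ and the batch. Call pair $l$ *active* if $a_l^2<2\varrho|b_l|+\varrho^2$. Define a comparison row as follows.

- An inactive pair has the costs $c(\pm a_l)$.
- An active pair has cost $c(0)+\kappa$ at its vertex with $b_v>0$, and cost $c(0)$ at the other.

The true row differs from this row in three ways. The phases contribute $O(\varrho^{3/4})$ in expectation. A pair is active with probability $O(\sqrt\varrho)$, and then $|c(\pm a_l)-c(0)|=O(\sqrt\varrho)$. A vertex with $b_v\le0$ enters the wall only if $|a_v|<\varrho$, which has probability $O(\varrho)$. Since softmax is Lipschitz, replacing the row changes $m$ by $O(\varrho^{3/4})$.

Now reflect the frame in $e^\perp$. This preserves its law, keeps every $a_v$, and negates every $b_v$. It leaves the softmax denominator of the comparison row unchanged. The contributions of inactive pairs to $e^\top D$ therefore cancel in expectation. Each active pair contributes
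$$-\bigl(1-e^{-\kappa/\varepsilon}\bigr)\,w_\circ\,|b_l|,$$
where $w_\circ$ is the weight of its cheaper vertex. The costs are bounded, so $w_\circ$ is bounded below.

The event $\{|a_1|<\sqrt\varrho,\ |b_1|\ge1/2\}$ makes pair 1 active and has probability at least a constant times $\sqrt\varrho$. Hence, for some $c'>0$ and all sufficiently small $\varrho>0$,
$$e^\top m(y)\le-c'\sqrt\varrho+O(\varrho^{3/4})<0.\tag{10}$$

**The tube.** Take $\Lambda'=\Lambda-\Delta$ and a small $r\le\min\{1,\Delta\}$. Continuity and (8) give (C2). For $x\le\Lambda$, (C1) follows from (10). For $x>\Lambda$, continuity and (9) give $(x-\Lambda)m_1<0$, and the transverse part of $n^\top m$ is nonpositive by (10). Thus (C1) holds.

On $\mathcal E$ we have $|x-\Lambda|\le\Delta$. Hence
$$L\ge A+g(\Lambda-2\Delta)\ge W-5A\ge(1-\delta/2)W.$$
The ramp has slope $g$ on $[\Delta,\Lambda+2\Delta]$. If $U$ is uniform on the unit ball, Chebyshev's inequality and (1) give, on $\mathcal E$,
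$$\partial_xF\ge g\Pr(|U_1|\le\Delta)-q\kappa\ge3g/4.$$

**Discretization.** Let $\pi_h$ clamp each coordinate to absolute value at most $\Lambda+2\Delta+3$ and round it to the nearest multiple of $h$. The functions $\ell_j\circ\pi_h$ are step functions, which Lemma 5 realizes as a problem of range $W$.

Let $h\to0$ and let the jitter support shrink to $\{1\}$. Along any convergent sequence of centers in $\mathcal T_r$, the probe costs converge almost surely, since the limiting probes avoid the boundary of the wall. Dominated convergence shows that $m$ and $\nabla F$ converge uniformly on $\mathcal T_r$. Conditions (C1), (C2) and $\partial_xF\ge g/2$ on $\mathcal E$ therefore hold for all small $h$ and all sufficiently narrow jitters.

The new training loss is minimized at the origin, with value $A$. It is within $gh+\kappa$ of $A+\operatorname{ramp}(x)$ everywhere. For small $h$ this is at most $g/q$, and $L\ge(1-\delta)W$ on $\mathcal E$. The bound $\|a_v\|_\psi\lesssim q^{-1/2}$ gives $\omega\lesssim g/\sqrt q$. Lemma 6 completes the proof. ∎

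### A.5 Pumps for general weights

For a step function $f$, let $m_f$ be the mean direction when the batch loss equals $f$. If $f$ is constant on each side of a slab $\{x_0\le x\le x_1\}$, define its *impulse*
$$I(f)=\int_{\mathbb R}e_1^\top m_f(te_1)\,dt.$$
Constant rows give zero direction, so the integrand has compact support. Reflecting $f$ in $x$ negates $I(f)$. By (A2), impulses add for functions whose slabs are more than distance $2$ apart.

**Lemma 8 (A bump with positive impulse).** *If an admissible rule is not linear on $[-\alpha,\alpha]^V$, there is a compactly supported step function $f$ with $|f|\le K\alpha$ and $I(f)>0$.*

*Proof.* Write $\Psi(C)=\sum_vw_v(C)p_v$. For a set $S$ of vertices, let $C^S$ be the row $C$ with entries outside $S$ set to zero. Define
$$\Psi_S(C)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Psi(C^{S'}).$$
Inclusion–exclusion gives $\Psi=\sum_S\Psi_S$, and $\Psi_\varnothing=0$.

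By (A1), the entries outside $S$ receive a common weight in each row $C^{S'}$. Since the frame is centered, we may subtract this weight from all weights. Hence
$$\Psi_S(C)=\sum_{v\in S}\lambda_vp_v,\tag{11}$$
where the $\lambda_v$ are alternating sums of these adjusted weights. If the same costs are assigned to distinct vertices $u_{\pi(v)}$ of a rotated frame, the alternating sum of directions is $\sum_{v\in S}\lambda_vu_{\pi(v)}$, with the same coefficients.

*Some interaction is nonzero.* Suppose $\Psi_S$ vanishes on the cube whenever $|S|\ge2$. Then $\Psi(C)=\sum_v\varphi(C_v)p_v$ on the cube, for one bounded function $\varphi$ with $\varphi(0)=0$. Apply (A2) to the rows $(z,0,\dots,0)$ and $(z+\beta,\beta,\dots,\beta)$. This gives
$$\varphi(z+\beta)-\varphi(\beta)=\varphi(z)\qquad\text{whenever }z,\beta,z+\beta\in[-\alpha,\alpha].$$
A bounded additive function on such an interval is linear, contrary to the hypothesis. We can therefore fix $C$ in the cube and $S$ with $|S|\ge2$ and $\Psi_S(C)\ne0$. Say $1,2\in S$.

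*Isolating the interaction.* The unit vectors $e$ with $e^\top p_1>0>e^\top p_2$ form a nonempty open set. Choose one with $e^\top\Psi_S(C)\ne0$. For $v\in S$, let $Q_v$ be the open cube of small side $h$ centered at $p_v$. For $S'\subseteq S$, put
$$f_{S'}=K\sum_{v\in S'}C_v\mathbf 1_{Q_v}.$$
Fix a center $te$, a rotation and a jitter value. Let $\Sigma$ be the alternating sum of the directions produced by the functions $f_{S'}$. If some $Q_v$ contains no probe, the terms cancel in pairs and $\Sigma=0$.

Suppose every $Q_v$ contains a probe. Then, for $v=1,2$,
$$1+t^2-2t\,e^\top p_v=\|te-p_v\|^2\le1+O(h).$$
The case $v=1$ bounds negative $t$, and the case $v=2$ bounds positive $t$. Thus $|t|=O(h)$. Any probe in $Q_v$ consequently has radius $1-O(h)$ and direction $p_v+O(h)$.

For small $h$, each $Q_v$ therefore contains exactly one probe. It is the outermost probe of a vertex $u_{\pi(v)}$, and these vertices are distinct. The row produced by $f_{S'}$ is the corresponding relabeling of $C^{S'}$. By (11),
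$$\Sigma=\Psi_S(C)+O(h).$$

The event that every cube contains a probe has positive measure in $(t,R,\zeta)$. Indeed, it occurs for $t$ near $0$, $R$ near the identity and $\zeta$ near $1$. For small $h$, the quantity $e^\top\Sigma$ has one strict sign on this event. Hence
$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\int e^\top m_{f_{S'}}(te)\,dt\ne0.$$
One of the integrals is nonzero. Rotate its function so that $e$ becomes $e_1$, and reflect it if necessary. ∎

*Proof of Theorem 3.* For part 1, we choose a pattern, a tube radius $r$, a period $\Xi$ and the number of instances $N$, in that order.

**The pattern.** Take $f$ from Lemma 8 and an integer $d$ large enough to separate the slabs. Define
$$G(y)=\alpha\mathbf 1\{x>0\}+\sum_{l=1}^kf(y-lde_1).$$
For large $k$,
$$I(G)=I(\alpha\mathbf 1\{x>0\})+kI(f)>0.$$
The pattern equals $0$ for $x<0$ and $\alpha$ for $x>d':=(k+1)d$. It raises the cost and still pushes the iterate forward.

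**The wall.** Let $r<1/2$, and also $r<1-\rho_{K-1}$ if $K>1$. Choose a convex polytope $\Pi$ between the centered balls of radii $1+r/4$ and $1+r/2$. Put
$$\chi=\alpha\mathbf 1\{y\notin\mathcal H+\Pi\},\qquad\chi_0=\alpha\mathbf 1\{y\notin\mathbb Re_1+\Pi\}.$$
The function $\chi$ is nondecreasing in $x$ and agrees with $\chi_0$ for $x\le\Lambda-2$. Since $\chi_0$ does not depend on $x$, reflection gives $e_1^\top m_{\chi_0}=0$.

Suppose $\|n(y)\|=r$. If a probe $y+\rho'u_v$ has $\chi=\alpha$, then $\|n+\rho'u_v\|>1+r/4$. This forces $\rho'>1-r$, so the probe is outermost. It also forces
$$2\rho'\,n^\top u_v>r/2-r^2>0.$$
Let $H$ be the set of vertices with such a probe. It is a proper subset, because the frame is centered. If $H$ is nonempty, the row has two values. By (A3), $D$ is then a negative multiple of $\sum_{v\in H}u_v$, so $n^\top D<0$. If $H$ is empty, $D=0$.

The set $H$ is nonempty with positive probability, namely when some $u_v$ is near $n/r$ and $\zeta$ is near $1$. Continuity, compactness and translation invariance along the cylindrical part give
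$$n(y)^\top m_\chi(y)\le-c_r<0\qquad(\|n(y)\|=r),\tag{12}$$
with $c_r$ independent of $\Lambda$.

From a center with $\|y_\perp\|\le r$, a probe has $\chi_0=\alpha$ only if $\|(u_v)_\perp\|>1-r$. This has probability tending to zero with $r$. By continuity of $m_G$, we can fix $r$ so that
$$\int e_1^\top m_{\chi_0+G}(t,y_\perp)\,dt\ge\tfrac12I(G)\qquad(\|y_\perp\|\le r).\tag{13}$$
The integrand vanishes outside $[-1,d'+1]$.

**The instances.** Let $J$ be the largest integer with
$$(J+3)B\alpha+2BK\alpha+\alpha\le W.$$
The assumption on $W$ gives $J\ge6$. For integers $N\ge\Xi>d'+5$, set $\Lambda=J\Xi$ and
$$\ell_i(y)=BK\alpha+\chi(y)+B\sum_{j=-2}^JG\Bigl(y-\bigl(j+\tfrac iN\bigr)\Xi e_1\Bigr),\qquad0\le i<N.\tag{14}$$
The bumps within one instance are disjoint, so $0\le\ell_i\le W$. Lemma 5 realizes these losses as a problem.

For $x<2$, at most three of the upward steps of height $B\alpha$ have been passed. For $x>\Lambda-5$, at least $J+1$ have been passed. Using the maximality of $J$, we get, for every $i$,
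$$\ell_i\le6BK\alpha\le\delta W\quad(x<2),\qquad\ell_i\ge W-6BK\alpha\ge(1-\delta)W\quad(x>\Lambda-5).\tag{15}$$

**The mean direction.** Fix $y\in\mathcal T_r$. The shifts $\varsigma=(j+i/N)\Xi$ form a grid of mesh $\Xi/N$ that extends across $[x-d'-1,x+1]$. Call a shift *visible* if it lies in this interval. Every other copy of $G$ is constant on the probes.

Each instance has at most one visible shift, and the fraction of instances having one is at most $(d'+3)/\Xi$. By (A2), a batch with no such draw acts as $\chi$. A batch with exactly one acts as $\chi+G(\cdot-\varsigma e_1)$. Two or more such draws occur with probability $O(\Xi^{-2})$. Directions are bounded on $[0,W]^V$, so
$$m(y)=m_\chi(y)+\frac BN\sum_{\varsigma\text{ visible}}\bigl[m_{\chi+G(\cdot-\varsigma e_1)}(y)-m_\chi(y)\bigr]+O(\Xi^{-2}),\tag{16}$$
with constants independent of $y$, $\Xi$ and $N$.

The middle term is $O(1/\Xi)$, so (12) gives (C1) for large $\Xi$. For $x\le\Lambda':=\Lambda-3$, the probes see $\chi_0$ in place of $\chi$. The first coordinate of the middle term is then $B/\Xi$ times a Riemann sum for (13). By uniform continuity, when $N/\Xi$ is large,
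$$m_1(y)\ge\frac{B\,I(G)}{4\Xi}-O(\Xi^{-2}).$$
Choose $\Xi$ large and then $N$ large. This gives (C2), and Lemma 6 shows that the run settles in $\mathcal E$. The loss bounds follow from (15).

Finally, let $F_G$ be the smoothing of $G$. Along every line parallel to $e_1$, we have $\int\partial_xF_G\,dx=\alpha$. The smoothing of $\chi$ is nondecreasing in $x$. The same Riemann-sum argument gives, for large $N$,
$$\partial_xF(y)\ge\frac BN\sum_\varsigma\partial_xF_G(y-\varsigma e_1)\ge\frac{B\alpha}{2\Xi}=:g\qquad(y\in\mathcal T_r).$$
This proves part 1.

**Linear rules.** If $w$ is not linear on $\mathbb R^V$, it is not linear on some cube. Part 1 then gives a problem with $\liminf_T\mathbb E\|\nabla F(y_\tau)\|^2\ge g^2>0$.

If $w$ is linear, (A3) gives $\lambda>0$, and (1) gives $m=-(\lambda V\bar\rho/q)\nabla F$ exactly. The proof of (2) uses the direction only through its conditional mean and a bound on its norm. It therefore applies with $\gamma=\lambda V\bar\rho/q$ and $b=0$. This proves part 2. ∎

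### A.6 A monotone training loss

*Proof of Proposition 4.* Put $\alpha=\delta W/(6BK)$ and $\Phi(z)=I(z\mathbf 1\{x>0\})$. Reflection and (A2) show that $\Phi$ is odd, and $|\Phi|\le2$ because $\|D\|\le1$.

Only finitely many row patterns occur, so $\Phi$ is a finite linear combination of softmax weights along rays. It is therefore real analytic. Differentiating at zero and using (1) gives $\Phi'(0)=-\gamma\ne0$.

If $\Phi(2z)=2\Phi(z)$ held on an interval, it would hold everywhere. Boundedness would then force $\Phi\equiv0$. Hence some $z\in(0,\alpha/2]$ has $\Phi(2z)\ne2\Phi(z)$. The function
$$f=z\mathbf 1\{x>0\}+z\mathbf 1\{x>3\}-2z\mathbf 1\{x>6\}$$
satisfies $|f|\le\alpha$ and $I(f)=2\Phi(z)-\Phi(2z)\ne0$. Reflect it if necessary, so that $I(f)>0$.

Build $G$ and the losses (14) from this $f$, with $\chi=0$ and $N$ a multiple of $\Xi$. Keep the losses on $-3<x<\Lambda+3$ and extend them by their one-sided limits at both ends. All jumps of $G$ occur at integers, and they sum to $\alpha$. The mesh $\Xi/N$ is the reciprocal of an integer. Thus $L$ jumps by exactly $B\alpha/N$ at each grid point in this range and is constant between grid points. In particular, $L$ is nondecreasing.

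The bounds (15) still hold. For large $\Xi$ and then large $N$, (16) shows that $m_1$ is bounded below by a positive constant on the slab $-1\le x\le\Lambda$. Equation (4) holds from any starting point. The argument for the $x$-coordinate in Lemma 6 now shows that every run started in $\{x\ge0\}$ settles in $\{x\ge\Lambda-3\}$, where $L\ge(1-\delta)W$. ∎
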